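# Exact distribution-free rates of almost sure convergence for sample depth contours at almost every level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuo and Serfling (2000) proved an almost sure convergence theorem, without a rate, for the regions enclosed by sample depth contours. We find the best rates in Hausdorff distance that hold at almost every level when nothing is assumed about the distribution. Let $d\ge2$, and let the depth vanish at infinity and be uniformly estimated at rate $n^{-1/2}$, in a moment sense that always holds for the halfspace and simplicial depths. If $r_n$ is nonincreasing and $\sum n^{-3/2}r_n^{-d}<\infty$, then at almost every level the error of the sample contour is almost surely $o(r_n)$. For the simplicial depth this test is also necessary if the rate is to hold under all distributions, and a version for Hausdorff measures gives the worst-case size of the set of exceptional levels. If the population regions are convex, the error at almost every level is almost surely $o(n^{-1/(d+1)})$, with no iterated logarithm. For the halfspace depth no faster rate holds under all distributions.

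## 1. Introduction

A depth function $D(x)=D(x;P)$ ranks the points of $\mathbf R^d$ by their centrality under a distribution $P$. It is usually displayed through the regions $D^\alpha=\{x:D(x)\ge\alpha\}$ and the contours $\partial D^\alpha$. These are estimated by the regions $D_n^\alpha$ and contours $\partial D_n^\alpha$ of a sample version $D_n$. We ask how fast the estimates converge when $P$ is arbitrary.

Following work of He and Wang (1997) centered on elliptical distributions, Zuo and Serfling (2000, Theorem 4.1) treated general depths and distributions. They showed that, for $\alpha_n\to\alpha$, the region $D_n^{\alpha_n}$ eventually lies between $D^{\alpha+\varepsilon}$ and $D^{\alpha-\varepsilon}$. They deduced set convergence, up to a $P$-null set, when $P(D=\alpha)=0$. Dyckerhoff (2016) obtained Hausdorff convergence for strictly monotone depths, under axioms that the simplicial depth does not satisfy in general. See also Laketa and Nagy (2022) and Molchanov and Nagy (2026).

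The gap $\varepsilon$ was reduced to order $n^{-1/2}$ in probability by Kim (2000). For the halfspace depth, Ilienko, Molchanov and Turin (2023) reduced it to order $(n^{-1}\log\log n)^{1/2}$ almost surely. To pass from a gap in level to a distance, the existing results assume regularity at the chosen level. Brunel (2019) obtains the rate $n^{-1/2}$ in probability for halfspace regions with interior points, when all projected distribution functions grow at least linearly near the relevant quantile. Ilienko, Molchanov and Turin prove a law of the iterated logarithm for the Hausdorff distance, assuming among other things a nonvanishing continuous gradient of the depth. Armaut, Diel and Laloë (2021) assume that the contour is Lipschitz in the level.

We assume no such regularity. Section 3 shows that nestedness alone forces a quantitative continuity of the contours at most levels (Theorem 3.1). For convex regions it proves a finer estimate, summable over scales, by a monotonicity formula for the heat flow (Theorem 3.2).

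Section 4 applies these facts to uniformly root-$n$ consistent sample depths. It gives a series test for almost sure rates outside a small set of levels (Theorem 4.1), and the rate $o(n^{-1/(d+1)})$ at almost every level for convex regions (Theorem 4.2). The simplicial and halfspace depths, respectively, show that these results are exact (Theorem 4.3 and Corollary 4.1).

Conditions and examples are collected in Section 2. Appendix A contains the proofs, and Appendix B verifies the condition on sample depths.

## 2. Conditions on depth functions

Throughout, $d\ge2$, $D$ is nonnegative and $\alpha^*=\sup_xD(x)$. Put
$$\xi_n=\sup_{x\in\mathbf R^d}|D_n(x)-D(x)|,\qquad \bar\xi_n=\sup_{m\ge n}\xi_m,$$
which we assume measurable. We use the following conditions.

(C1) $D(x)\to0$ as $\|x\|\to\infty$.

(C2) $\xi_n\to0$ a.s.

(C3)$_q$ $\ \sup_nE(\sqrt n\,\bar\xi_n)^q<\infty$.

Clearly (C3)$_q$ implies (C2). Affine invariance, semicontinuity and monotonicity along rays are not needed. In the examples, $D_n=D(\cdot\,;\hat P_n)$, where $\hat P_n$ is the empirical measure of i.i.d. observations $X_1,\dots,X_n$ from $P$.

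EXAMPLE 2.1 (Halfspace depth [Tukey (1975)]). Here $D(x;P)$ is the infimum of $P(H)$ over closed halfspaces $H\ni x$. Its regions are convex.

EXAMPLE 2.2 (Simplicial depth [Liu (1990)]). Here $D(x;P)$ is the probability that $x$ lies in the convex hull of $X_1,\dots,X_{d+1}$. Its regions need not be connected.

Under every $P$, both depths satisfy (C1) and, by Theorem B.1, (C3)$_q$ for all $q$.

The Hausdorff distance between nonempty sets is
$$\rho(A,B)=\sup_x|\operatorname{dist}(x,A)-\operatorname{dist}(x,B)|.$$
It is taken to be infinite if one set is empty. We write $\mathcal H^\gamma$ for $\gamma$-dimensional Hausdorff measure on the line, so that $\mathcal H^1$ is Lebesgue measure. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

## 3. Structural properties of depth contours

Under (C1), $D^\alpha$ is nonempty and bounded for $0<\alpha<\alpha^*$. To control its boundary we follow both the region and its complement.

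DEFINITION 3.1. For $0<\alpha<\alpha^*$ and $0\le\varepsilon<\min\{\alpha,\alpha^*-\alpha\}$, let
$$\omega(\alpha,\varepsilon)=\max\big\{\rho(D^{\alpha+\varepsilon},D^{\alpha-\varepsilon}),\ \rho\big((D^{\alpha+\varepsilon})^c,(D^{\alpha-\varepsilon})^c\big)\big\}.$$
For larger $\varepsilon$ put $\omega(\alpha,\varepsilon)=\infty$.

The function $\omega$ is nondecreasing in $\varepsilon$. It is jointly Borel, because the distance functions are monotone in the level and the supremum defining $\rho$ may be restricted to rational points.

THEOREM 3.1. *Assume* (C1) *and let $[a,b]\subset(0,\alpha^*)$. Let $p=d$, or let $p=(d+1)/2$ if the regions $D^\alpha$ are convex. There is a constant $C$ such that, for all $\varepsilon,r>0$, the set*
$$\{\alpha\in[a+\varepsilon,b-\varepsilon]:\omega(\alpha,\varepsilon)>r\}$$
*can be covered by at most $Cr^{-p}$ intervals of length $4\varepsilon$.*

This bound treats one scale at a time. For convex regions, the next result shows that at a typical level $\omega(\alpha,\varepsilon)$ can be comparable to $\varepsilon^{1/p}$ on only a few scales.

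THEOREM 3.2. *Assume* (C1), *let the regions $D^\alpha$ be convex, and put $p=(d+1)/2$. For Lebesgue almost every $\alpha\in(0,\alpha^*)$ there is an $\varepsilon_0>0$ such that $\omega(\alpha,\varepsilon_0)<\infty$ and*
$$\int_0^{\varepsilon_0}\Big(\frac{\omega(\alpha,\varepsilon)^p}{\varepsilon}\Big)^{18}\,\frac{d\varepsilon}{\varepsilon}<\infty .$$

REMARKS 3.1. (i) Longinetti, Manselli and Venturi (2015) parametrize nested convex bodies by mean width, whose increments control the $d$th power of the Hausdorff distance. We use the same device with a different integral. The idea of viewing a convex body from a surrounding surface, which leads to the power $(d+1)/2$, goes back to Dudley (1974).

(ii) Theorem 3.2 was suggested by quantitative differentiability results for intrinsic Lipschitz graphs, such as those of Chousionis, Fässler and Orponen (2019). The proof does not use them. We have not tried to optimize the exponent 18.

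## 4. Rates of convergence of sample depth contours

We measure the error for regions and contours together:
$$\mathcal E_n(\beta,\alpha)=\max\{\rho(D_n^\beta,D^\alpha),\ \rho(\partial D_n^\beta,\partial D^\alpha)\}.$$

THEOREM 4.1. *Assume* (C1), *and let $p$ be as in Theorem* 3.1.

(i) *Under* (C2), *for all but countably many $\alpha\in(0,\alpha^*)$, almost surely $\mathcal E_n(\alpha_n,\alpha)\to0$ whenever $\alpha_n\to\alpha$.*

(ii) *Assume* (C3)$_1$. *Let $0<\gamma\le1$, and let $r_n>0$ be nonincreasing with*
$$\sum_nn^{-1-\gamma/2}\,r_n^{-p}<\infty. \tag{1}$$
*Then, for $\mathcal H^\gamma$-almost every $\alpha\in(0,\alpha^*)$, almost surely $\mathcal E_n(\alpha_n,\alpha)=o(r_n)$ whenever $\alpha_n=\alpha+O(n^{-1/2})$.*

For convex regions and $\gamma=1$, condition (1) requires $r_n$ to exceed $n^{-1/(d+1)}$ by an unbounded factor. That factor can be removed, even though $\sqrt n\,\xi_n$ is typically unbounded almost surely.

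THEOREM 4.2. *Assume* (C1) *and* (C3)$_{19}$, *and let the population regions be convex. Then, for Lebesgue almost every $\alpha\in(0,\alpha^*)$, almost surely*
$$\mathcal E_n(\alpha_n,\alpha)=o\big(n^{-1/(d+1)}\big)\quad\text{whenever }\alpha_n=\alpha+O(n^{-1/2}).$$

For the converses, call a level $\alpha$ *slow for* $(r_n)$ if
$$\limsup_{n\to\infty}\ r_n^{-1}\min\{\rho(D_n^\alpha,D^\alpha),\ \rho(\partial D_n^\alpha,\partial D^\alpha)\}=\infty\quad\text{a.s.}$$

THEOREM 4.3. (i) *For the simplicial depth there are a compactly supported $P$ and a nondegenerate compact interval $I\subset(0,\alpha^*)$ with the following property. Whenever $0<\gamma\le1$, $r_n>0$ and $\sum n^{-1-\gamma/2}r_n^{-d}=\infty$, there is a Borel set $N\subset I$ of levels slow for $(r_n)$ with $\mathcal H^\gamma(N)=\mathcal H^\gamma(I)$.*

(ii) *For the halfspace depth, let $r_n>0$ satisfy $\liminf n^{1/(d+1)}r_n=0$. There is a compactly supported $P$, with $\alpha^*\ge1/(2d)$, for which every level in $[1/(8d),1/(4d)]$ is slow for $(r_n)$.*

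Call a positive nonincreasing sequence $(r_n)$ a *universal rate* for a depth if, under every $P$ and for almost every $\alpha\in(0,\alpha^*)$, we have $\rho(\partial D_n^\alpha,\partial D^\alpha)=O(r_n)$ a.s. The three theorems identify these sequences completely for our two examples.

COROLLARY 4.1. *A positive nonincreasing sequence $(r_n)$ is a universal rate*

(i) *for the simplicial depth if and only if $\sum n^{-3/2}r_n^{-d}<\infty$;*

(ii) *for the halfspace depth if and only if $\liminf n^{1/(d+1)}r_n>0$.*

*The same holds with regions in place of contours.*

REMARKS 4.1. (i) For the simplicial depth, a rate of order $n^{-1/(2d)}(\log n)^\beta$ is universal exactly when $\beta>1/d$. For $0<\beta<1/(2d)$, the levels at which the almost sure rate $O(n^{-\beta})$ fails have Hausdorff dimension at most $2d\beta$. The distribution in Theorem 4.3(i) attains this bound for all such $\beta$.

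(ii) Theorem 4.2 is false for $d=1$. Under the uniform distribution, the halfspace contours are pairs of sample quantiles and obey the law of the iterated logarithm.

(iii) Zuo and Serfling assume uniform convergence only on bounded sets. That does not control $D_n^\alpha$ far from the origin, as one sees by adding to $D$ the indicator of a point $x_n\to\infty$. Suppose that $\xi_n$ is computed only over a closed ball $S$ containing $D^a$ in its interior. Redefining $D_n=D$ off $S$ shows that our upper bounds hold for $D_n^{\alpha_n}\cap S$ when $\alpha>a$. If the sample regions are connected, the intersection can be dropped, since they eventually meet $S$ and miss $\partial S$.

(iv) The exceptional levels depend on $P$, and the theorems do not say whether a prescribed level is one of them. At regular levels the results cited in Section 1 give faster rates. Our extremal distributions are singular, and we do not determine the best rates under a bound on the density.

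## APPENDIX A: PROOFS

PROOF OF THEOREM 3.1. Rescale so that $D^a$ lies in the unit ball. In the set to be covered, choose a maximal family $\alpha_1<\dots<\alpha_N$ with gaps exceeding $2\varepsilon$. It suffices to show that $N\le Cr^{-p}$. We may assume $r\le2$, since otherwise $N=0$.

For each $i$ there is a point $x_i\in D^a$ of one of two types:

- $x_i\in D^{\alpha_i-\varepsilon}$ and $\operatorname{dist}(x_i,D^{\alpha_i+\varepsilon})>r$;
- $x_i\notin D^{\alpha_i+\varepsilon}$ and $\operatorname{dist}(x_i,(D^{\alpha_i-\varepsilon})^c)>r$.

Since $D^{\alpha_j-\varepsilon}\subset D^{\alpha_i+\varepsilon}$ for $i<j$, points of the same type are more than $r$ apart. Hence $N\le Cr^{-d}$.

Now let the regions be convex, and put $k=d-1$ and $p=1+k/2$. If $A\subset B$ are convex and $x\notin A$, some unit vector $e$ satisfies $e'x\ge\sup_{y\in A}e'y$. Then $x+te\notin B$ for $t>\rho(A,B)$. Thus $\rho(A^c,B^c)\le\rho(A,B)$, and the complements in $\omega$ can be ignored.

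Let $\iota:\mathbf R^k\to\mathbf R^d$ be any of the $2d$ maps that insert $2$ or $-2$ as one coordinate. Fix a smooth $\chi$ with $1_{[-2,2]^k}\le\chi\le1_{[-3,3]^k}$, and set
$$f_\alpha^\iota(u)=\chi(u)\operatorname{dist}(\iota(u),D^\alpha),\qquad a\le\alpha\le b.$$
These functions are nondecreasing in $\alpha$. The gradient of $\operatorname{dist}(x,D^\alpha)$ is $(x-\Pi x)/\|x-\Pi x\|$, where $\Pi$ is the 1-Lipschitz projection onto $\overline{D^\alpha}$. The denominator is at least 1 on the range of $\iota$. So, for some $L=L(d)$, every $f^\iota_\alpha$ belongs to
$$\mathcal F=\{f\ge0:\ f=0\text{ off }[-3,3]^k,\ \nabla f\text{ is $L$-Lipschitz}\}.$$
This class is convex, compact in the supremum norm, and bounded by $9L/2$.

For $\alpha<\beta$ we have
$$\rho(D^\alpha,D^\beta)\le\max_\iota\|f_\beta^\iota-f_\alpha^\iota\|_\infty. \tag{A.1}$$
Indeed, suppose the left side is positive. Take $x\in\overline{D^\alpha}$ farthest from $D^\beta$, and let $y$ be its projection onto $\overline{D^\beta}$. On the ray $x+t(x-y)$, $t\ge0$, the two distance functions differ by at least $\|x-y\|$. This ray meets the boundary of $[-2,2]^d$.

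If $f\le g$ in $\mathcal F$ and $g-f$ is largest at $u_0$, then $(g-f)(u)\ge\|g-f\|_\infty-L\|u-u_0\|^2$. Consequently
$$\int(g-f)\ge c\,\|g-f\|_\infty^p. \tag{A.2}$$
By (A.1) and (A.2), the bounded monotone function $\alpha\mapsto\sum_\iota\int f_\alpha^\iota$ increases by at least $cr^p$ across each of the disjoint intervals $[\alpha_i-\varepsilon,\alpha_i+\varepsilon]$. Hence $N\le Cr^{-p}$. □

PROOF OF THEOREM 3.2. Keep the preceding notation, fix $[a,b]$ and $\iota$, and drop the superscript $\iota$. By (A.1) it suffices to prove the assertion for almost every $\alpha\in(a,b)$ with $\|f_{\alpha+\varepsilon}-f_{\alpha-\varepsilon}\|_\infty$ in place of $\omega$.

Put $V(\alpha)=\int f_\alpha$ and $J=[V(a),V(b)]$. The closure of $\{f_\alpha\}$ in $\mathcal F$ is compact and totally ordered, and the integral is continuous and injective on it. Interpolate linearly across the gaps in the range of the integral. This gives a nondecreasing family $g_t\in\mathcal F$, $t\in J$, with
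$$\int g_t=t,\qquad g_{V(\alpha)}=f_\alpha .$$
It is continuous in $t$ by (A.2). The measure $d_tg_t(u)\,du$ has Lebesgue measure as its $t$-marginal. It therefore disintegrates as $\nu_t(du)\,dt$, with probability measures $\nu_t$ on $[-3,3]^k$.

(a) *An energy bound.* Let $T_s=e^{s\Delta}$ be the heat semigroup on $\mathbf R^k$, with kernel $\varphi_s$. Define
$$v=\Delta T_sg_t,\qquad w=T_s\nu_t\ge0,\qquad \Gamma(s,t)=\int\|\nabla v\|^2w\,du.$$
Then $\int w\,du=1$. Also $|v|\le kL$ and $\int|v|^3du\le C$, because $\Delta g_t$ is bounded by $kL$ and supported in a fixed cube. Both $T_sg_t$ and $v$ are absolutely continuous in $t$, and
$$\partial_sv=\Delta v,\qquad\partial_sw=\Delta w,\qquad\partial_tT_sg_t=w,\qquad\partial_tv=\Delta w.$$
For $s$ in a compact subset of $(0,\infty)$, all spatial derivatives of $v$ and $w$ have Gaussian decay, uniformly in $t$. This justifies the following differentiation and integration by parts.

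The function $\Phi(s)=\int_J\int v^2w\,du\,dt$ is bounded. Since $2v\Delta v=\Delta(v^2)-2\|\nabla v\|^2$,
$$\begin{aligned}\Phi'(s)&=\int_J\int(2v\,\Delta v\,w+v^2\Delta w)\,du\,dt\\
&=2\int_J\int v^2\,\partial_tv\,du\,dt-2\int_J\Gamma(s,t)\,dt\\
&=\frac23\Big[\int v^3du\Big]_{t=V(a)}^{t=V(b)}-2\int_J\Gamma(s,t)\,dt.\end{aligned}$$
Integration in $s$ gives
$$\int_0^1\int_J\Gamma(s,t)\,dt\,ds<\infty. \tag{A.3}$$

(b) *The energy of one increment.* Fix $t<t'$ in $J$, and put
$$\delta=g_{t'}-g_t,\qquad r=\|\delta\|_\infty,\qquad m=t'-t=\|\delta\|_1,\qquad \kappa=\frac1{8kL}.$$
Then $\kappa r<1$. We claim that
$$r^{17p}\le Cm^{16}\int_{\kappa r/2}^{\kappa r}\int_t^{t'}\Gamma(s,\tau)\,d\tau\,ds. \tag{A.4}$$

Fix $s\in[\kappa r/2,\kappa r]$ and $u\in\mathbf R^k$. Write $z(\tau)=T_sg_\tau(u)$ and $y(\tau)=\nabla\Delta T_sg_\tau(u)$. For $t\le\tau\le\tau'\le t'$ we have $0\le g_{\tau'}-g_\tau\le r$. The Cauchy–Schwarz inequality therefore gives
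$$\|y(\tau')-y(\tau)\|^2\le K\,(z(\tau')-z(\tau)),\qquad K=r\int\frac{\|\nabla\Delta\varphi_s\|^2}{\varphi_s}=Crs^{-3}.$$
Let $\eta=\|y(t')-y(t)\|$, so that $z(t')-z(t)\ge\eta^2/K$. At one endpoint $\|y\|\ge\eta/2$. Hence $\|y\|\ge\eta/4$ as long as $z$ is within $\eta^2/(16K)$ of its value at that endpoint. It follows that $\int_t^{t'}\|y\|^2dz\ge\eta^4/(256K)$. Since $dz=w\,d\tau$, integration in $u$ yields
$$\int_t^{t'}\Gamma(s,\tau)\,d\tau\ge c\,s^3r^{-1}\|\nabla\Delta T_s\delta\|_4^4. \tag{A.5}$$

To bound this norm from below, set
$$\tilde\delta(u)=\delta(\sqrt s\,u)/r,\qquad A=\|\tilde\delta\|_1\asymp m/r^p,\qquad Y=\|\nabla\Delta T_1\tilde\delta\|_4 .$$
By (A.2), $A\ge c$. Choose $u_0$ with $\tilde\delta(u_0)=1$, and let $\psi(\sigma)=T_\sigma\tilde\delta(u_0)$. From $|\Delta\tilde\delta|\le2kLs/r\le1/4$ we get $\psi(2)\ge1/2$. Heat kernel bounds and Hölder's inequality give, for $\sigma\ge2$,
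$$|\psi(\sigma)|+\sigma|\psi'(\sigma)|\le CA\sigma^{-k/2},\qquad|\psi''(\sigma)|\le\|\nabla\varphi_{\sigma-1}\|_{4/3}\,Y\le CY.$$
Taylor's formula for $\psi(2)$ about a point $S\ge2$ now shows that
$$1/2\le CAS^{-k/2}+CS^2Y.$$
Take $S$ to be a large constant multiple of $A^{2/k}$; this is where $d\ge2$ is used. We obtain $Y\ge cA^{-4/k}\ge cA^{-4}$.

Finally, $\|\nabla\Delta T_s\delta\|_4^4=r^4s^{-6+k/2}Y^4$. So the right side of (A.5) is at least $cr^{k/2}(r^p/m)^{16}$. Integration in $s$ proves (A.4).

(c) *Summation over scales.* For an integer $B\ge1$, let $G_B$ consist of the pairs $(\alpha,\varepsilon)$, $\varepsilon>0$, with
$$[\alpha-\varepsilon,\alpha+\varepsilon]\subset[a,b],\qquad V(\alpha+\varepsilon)-V(\alpha-\varepsilon)\le B\varepsilon .$$
For such a pair put $r=\|f_{\alpha+\varepsilon}-f_{\alpha-\varepsilon}\|_\infty$ and $\theta=r^p/\varepsilon$. By (A.2), $\theta\le CB$.

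Let $\Lambda(x)=\min\{x,1/x\}$. When $r>0$ and $s\in[\kappa r/2,\kappa r]$, we have $s^p/\varepsilon\asymp\theta$, and hence $\theta\le C_B\Lambda(s^p/\varepsilon)$. Together with (A.4), this gives
$$\theta^{18}\le\frac{C_B}\varepsilon\int_0^1\int_J1\{V(\alpha-\varepsilon)<\tau<V(\alpha+\varepsilon)\}\,\Lambda(s^p/\varepsilon)\,\Gamma(s,\tau)\,d\tau\,ds.$$
For fixed $\tau$ and $\varepsilon$, monotonicity of $V$ confines the relevant $\alpha$ to an interval of length $2\varepsilon$. Moreover $\int_0^\infty\Lambda(s^p/\varepsilon)\,d\varepsilon/\varepsilon=2$. Therefore, by (A.3),
$$\iint_{G_B}\theta^{18}\,d\alpha\,\frac{d\varepsilon}\varepsilon\le4C_B\int_0^1\int_J\Gamma\,d\tau\,ds<\infty.$$
At almost every $\alpha$ the monotone function $V$ has a finite derivative. For such $\alpha$ there is a $B$ with $(\alpha,\varepsilon)\in G_B$ for all small $\varepsilon$. The theorem follows. □

PROOF OF THEOREM 4.1. We first show that
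$$\mathcal E_n(\beta,\alpha)\le\omega(\alpha,\ \xi_n+|\beta-\alpha|). \tag{A.6}$$
Put $\varepsilon=\xi_n+|\beta-\alpha|$ and assume that $\omega=\omega(\alpha,\varepsilon)$ is finite. As in Zuo and Serfling (2000), both $A=D_n^\beta$ and $B=D^\alpha$ lie between $D^{\alpha+\varepsilon}$ and $D^{\alpha-\varepsilon}$. Thus $\rho(A,B)\le\omega$ and $\rho(A^c,B^c)\le\omega$. A ball of radius greater than $\omega$ centered on $\partial A$ then meets both $B$ and $B^c$, so it meets $\partial B$. Exchanging $A$ and $B$ proves (A.6).

(i) By Theorem 3.1, at most $Cr^{-p}$ levels in $(a,b)$ have $\omega(\alpha,0+)>r$. Hence $\omega(\alpha,0+)=0$ outside a countable set, and (A.6) applies.

(ii) Fix an integer $K\ge1$ and put $\varepsilon_j=\bar\xi_{4^j}+K2^{-j}$, which tends to 0 a.s. If $|\alpha_n-\alpha|\le Kn^{-1/2}$, then
$$\mathcal E_n(\alpha_n,\alpha)\le\omega(\alpha,\varepsilon_j),\qquad 4^j\le n<4^{j+1}. \tag{A.7}$$
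Let $\tilde r_j=r_{4^{j+1}}$, which is at most $r_n$ on this range. By (C3)$_1$, monotonicity of $r_n$ and (1),
$$E\sum_j\varepsilon_j^\gamma\,\tilde r_j^{-p}\le C\sum_j2^{-j\gamma}\tilde r_j^{-p}<\infty.$$

Fix $\eta>0$. Let $N$ be the Borel set of levels at which, with positive probability, $\omega(\alpha,\varepsilon_j)>\eta\tilde r_j$ infinitely often. Suppose that $\mathcal H^\gamma(N)>0$. By Frostman's lemma [Mattila (1995), Theorem 8.8], there is a nonzero finite measure $\nu$, with compact support in $N$, such that $\nu(W)\le C|W|^\gamma$ for all intervals $W$.

Apply Theorem 3.1 with $(a,b)$ containing this support. Almost surely, for large $j$,
$$\nu\{\alpha:\omega(\alpha,\varepsilon_j)>\eta\tilde r_j\}\le C\varepsilon_j^\gamma\,\tilde r_j^{-p},$$
and the right side is summable. The Borel–Cantelli lemma for $\nu$ and Fubini's theorem give $\nu(N)=0$, a contradiction. So $\mathcal H^\gamma(N)=0$. Take the union of these sets over integers $K$ and rationals $\eta$, and use (A.7). □

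PROOF OF THEOREM 4.2. Let $p=(d+1)/2$, take $\alpha$ and $\varepsilon_0$ as in Theorem 3.2, and put
$$W(\varepsilon)=\omega(\alpha,\min\{\varepsilon,\varepsilon_0\})^{18p}.$$
This function is bounded and nondecreasing, so Theorem 3.2 gives $S=\sum_{i\in\mathbf Z}2^{18i}W(2^{-i})<\infty$.

With $\varepsilon_j$ as in (A.7), the variables $Z_j=2^j\varepsilon_j\ge1$ have bounded 19th moments. Splitting according to $2^{l-1}\le Z_j<2^l$ gives
$$E\sum_j2^{18j}W(\varepsilon_j)\le C\sum_{l\ge1}2^{-19l}\sum_j2^{18j}W(2^{l-j})\le CS\sum_{l\ge1}2^{-l}<\infty.$$
Hence $\omega(\alpha,\varepsilon_j)=o(2^{-j/p})$ a.s., for every $K$. Since $2p=d+1$, the assertion follows from (A.7). □

Both lower bounds use a standard change of measure, in the following form.

LEMMA A.1. *Let $D$ be the halfspace or simplicial depth, and let $\alpha>0$. Let $P_\tau$, $0<\tau<1$, be distributions with $|dP_\tau/dP-1|\le\tau$. Suppose that for infinitely many $n$ there is a nonrandom open ball $B_n$ such that*
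$$D(y;P_\tau)\le e^{-\tau/2}(\alpha+n^{-1/2})\qquad(y\in B_n,\ 0<\tau<1).$$
*Then, almost surely under $P$, $D_n^\alpha\cap B_n=\varnothing$ for infinitely many of these $n$.*

PROOF. By Theorem B.1, $E\xi_n\le C_1n^{-1/2}$ under every distribution. Put $K=4(1+2C_1)/\alpha$ and, for $n>K^2$, take $\tau=Kn^{-1/2}$. Since $e^{-\tau/2}\le1-\tau/4$, we have $D(\cdot\,;P_\tau)\le\alpha-2C_1n^{-1/2}$ on $B_n$. Thus $D_n^\alpha$ misses $B_n$ on the event
$$A_n=\Big\{\sup_x|D_n(x)-D(x;P_\tau)|<2C_1n^{-1/2}\Big\}.$$
The Markov and Cauchy–Schwarz inequalities give
$$1/4\le P_\tau^n(A_n)^2\le(1+\tau^2)^nP^n(A_n)\le e^{K^2}P^n(A_n).$$
So, along the given sample sizes, $A_n$ occurs infinitely often with positive probability. By the Hewitt–Savage zero–one law this probability is 1. □

PROOF OF THEOREM 4.3(i). We construct a depth with about $2^{dj}$ peaks at each spatial scale $2^{-j}$, whose heights are evenly spread.

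(a) *Distributions with additive simplicial depth.* Let $e_1,\dots,e_d$ be the standard basis, and let $\pi(y)=y/(d+\sum_iy_i)$. For $0\le t\le1$, let $b_i(t)$ have $i$th coordinate $t$ and all other coordinates $-1$. Put
$$m=\frac1{d(2d+1)},\qquad w=2dm.$$
Let $P$ give mass $w$ to each $e_i$. Let it give mass $m$ to each segment $\{\pi(b_i(t)):0\le t\le1\}$, with $t$ having a distribution function $F_i$ to be chosen.

The linear bijection $(y_0,y)\mapsto(dy_0+\sum_iy_i,\ y)$ sends $(0,e_j)$ to $(1,e_j)$. For the points in use, it sends $(1,y)$ to a positive multiple of $(1,\pi(y))$. Fix $y\in(0,1)^d$. It follows that $\pi(y)$ lies in the convex hull of segment points $\pi(b^l)$ and atoms $e_j$, $j\in S$, exactly when
$$y\in\operatorname{conv}\{b^l\}+\operatorname{cone}\{e_j:j\in S\}.$$
Every $z\in\operatorname{conv}\{b^l\}$ satisfies $z_i+z_j\le0$ for $i\ne j$. So $S$ can omit at most one index, and only two cases remain.

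- If $S$ omits no index, the remaining vertex must be some $\pi(b_i(t))$, and the condition is $t\le y_i$.
- If $S$ omits just $i$, the condition is that $y_i$ lie in the closed interval spanned by the $i$th coordinates of the $b^l$. There are either two such points, or one together with a repeated atom $e_j$.

Counting the orderings of the $d+1$ observations gives
$$D(\pi(y);P)=\sum_{i=1}^d\phi\big(F_i(y_i),F_i(y_i-)\big), \tag{A.8}$$
where
$$\frac{\phi(a,b)}{(d+1)!}=w^dm\Big[a+\frac{d-1}2(a-b)\Big]+\frac{w^{d-1}m^2}2\big[d^2-(d-1+b)^2-(1-a)^2\big].$$

Define $P_\tau$ by replacing $m$ with $(1-\tau)m$ and $w$ with $(1+\tau/(2d))w$. Then $|dP_\tau/dP-1|\le\tau$. Both brackets above are nonnegative for $0\le b\le a\le1$, so
$$D(\cdot\,;P_\tau)\le e^{-\tau/2}D(\cdot\,;P)\quad\text{on }\pi((0,1)^d). \tag{A.9}$$

(b) *Choice of the $F_i$.* Put $\psi(a)=\phi(a,a)$. Direct differentiation gives, for $0\le b\le a\le1$,
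$$\psi'(a)\ge(d+1)!\,w^{d-1}m(w-dm)>0,\qquad \phi(a,b)-\psi(a)\asymp a-b.$$

For $t\in[0,1)$ with binary digits $t^{(j)}$, taken terminating when possible, let $M(t)=\sum_{j\ge1}t^{(j)}2^{-dj}$. This function is nondecreasing and right continuous, with $M(0)=0$ and $2^{d-1}M<1$. Say that $t$ has *order* $j$ if it is an odd multiple of $2^{-j}$. At such a point $M$ jumps by $2^{-dj}\{1-1/(2^d-1)\}$, and it has no other jumps.

With $\kappa=\psi(1)-\psi(0)$, define $F_i$ by $F_i(1)=1$ and
$$\psi(F_i(t))=\psi(0)+\kappa2^{i-1}M(t),\qquad0\le t<1.$$
Then (A.8) becomes
$$D(\pi(y))=d\psi(0)+\sum_i\{\kappa2^{i-1}M(y_i)+J_i(y_i)\},$$
where $J_i(t)\asymp2^{-dj}$ if $t$ has order $j$, and $J_i(t)=0$ if $t$ is not dyadic.

The sum $\sum_i2^{i-1}M(y_i)$ interleaves the binary digits of the coordinates. Consider the centers of the $2^{dj}$ dyadic cubes of side $2^{-j}$. Their images under $\pi$ can therefore be labeled $x_{jl}$, $0\le l<2^{dj}$, so that
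$$v_{jl}:=D(x_{jl})=d\psi(0)+\kappa l2^{-dj}+O(2^{-dj}) \tag{A.10}$$
uniformly in $l$.

Each coordinate $t$ of such a center has order $j+1$, so $J_i(t)\ge c2^{-dj}$. If $j_0\ge1$ and $0<|t'-t|<2^{-j-j_0}$, then
$$J_i(t')\le C2^{-d(j+j_0)},\qquad M(t')\le M(t)+2^{-d(j+j_0)}.$$
Take $j_0$ large and fixed, and note that $\pi$ is a diffeomorphism near $[0,1]^d$. We obtain $c_0,c_1\in(0,1)$ such that the open ball of radius $c_02^{-j}$ about $x_{jl}$ lies in $\pi((0,1)^d)$ and
$$D(x)\le v_{jl}-2c_12^{-dj}\qquad\text{for }0<\|x-x_{jl}\|<c_02^{-j}. \tag{A.11}$$
Let $I$ be a nondegenerate compact interval inside $(d\psi(0),d\psi(0)+\kappa)$. By (A.10), $I\subset(0,\alpha^*)$.

(c) *Levels close to infinitely many peaks.* This step follows the Khintchine–Jarník arguments of metric number theory. We can multiply $r_n$ by a sequence tending to infinity so slowly that the series still diverges. It is therefore enough to show that the upper limit defining a slow level is positive.

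Divergence implies $\inf r_n=0$. Let $n_j$ be the least $n$ with $r_n\le2^{-j}$. Then $n_j\to\infty$, and
$$\sum_{j\ge1}2^{dj}n_j^{-\gamma/2}\ge c\sum_{j\ge1}2^{dj}\sum_{n:\,r_n\le2^{-j}}n^{-1-\gamma/2}\ge c\sum_{n:\,r_n\le1/2}n^{-1-\gamma/2}r_n^{-d}=\infty.$$
Put
$$\varepsilon_j=\min\{n_j^{-1/2},\,c_12^{-dj/\gamma}\},\qquad\theta_j=2^{dj}\varepsilon_j^\gamma.$$
Then $\theta_j\le1$ and $\sum\theta_j=\infty$. Let $A_{jl}=[v_{jl}-\varepsilon_j,v_{jl}]$, and let $A'_{jl}$ be the concentric interval of radius $(\varepsilon_j/2)^\gamma$.

For a nondegenerate interval $W\subset I$, let $N_j$ be the sum of the indicators of those $A'_{jl}$ contained in $W$. By (A.10), there are $\asymp2^{dj}|W|$ of them for large $j$. Also, an interval of length $\lambda$ meets at most $C(1+2^{dj}\lambda)$ of them. Hence, for large $i\le j$,
$$\int N_j\asymp\theta_j|W|,\qquad\int N_iN_j\le C|W|\big(\theta_i\theta_j+2^{-d(j-i)}\theta_j\big),$$
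with constants independent of $W$.

Apply the Cauchy–Schwarz inequality to $\sum_{j=j_1}^{j_2}N_j$, with $j_1$ large and $\sum_{j=j_1}^{j_2}\theta_j\ge1$. It shows that this sum is positive on a set of measure at least $c|W|$. Thus $\limsup A'_{jl}$ occupies a fixed fraction of every $W$. By Lebesgue's density theorem it has full measure in $I$.

We now use the mass transference principle of Beresnevich and Velani (2006). It states that if intervals centered in $I$ have radii $\rho_i\to0$, and the upper limit of the concentric intervals of radii $\rho_i^\gamma$ has full Lebesgue measure in $I$, then the upper limit of the original intervals meets $I$ in $\mathcal H^\gamma$-measure $\mathcal H^\gamma(I)$. So $N=I\cap\limsup A_{jl}$ satisfies $\mathcal H^\gamma(N)=\mathcal H^\gamma(I)$.

Fix $\alpha\in N$. For infinitely many $j$ there is an $l$ with $\alpha\in A_{jl}$. By (A.11), $x_{jl}$ is then an isolated point of $D^\alpha$, and so belongs to $\partial D^\alpha$ as well. Moreover $D\le\alpha+n_j^{-1/2}$ on the open ball of radius $c_0r_{n_j}$ about $x_{jl}$. By (A.9) and Lemma A.1, almost surely $D^\alpha_{n_j}$ misses such a ball infinitely often. Whenever it does, both Hausdorff distances are at least $c_0r_{n_j}$. □

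PROOF OF THEOREM 4.3(ii). (a) *Distributions on parallel segments.* Fix affinely independent $v_1,\dots,v_d\in\mathbf R^{d-1}$ and a small $\delta_0=\delta_0(d)>0$. Let $\mathcal Q$ be the set of tuples $Q=(Q_1,\dots,Q_d)$ of continuous nondecreasing functions on $[0,1]$ with
$$\max_{i,t}|Q_i(t)-(1+\sqrt t)^{1/2}|<\delta_0.$$
In the uniform metric this is an open subset of a complete space, and so a Baire space.

Given $Q$, let $P$ be the law of $(v_J,Q_J(U))$, where $J$ and $U$ are independent and uniform on $\{1,\dots,d\}$ and $[0,1]$. Define $P_\tau$ by giving $U$ the density $1-\tau$ on $[0,1/2]$ and $1+\tau$ on $(1/2,1]$. Then $|dP_\tau/dP-1|\le\tau$.

Let $\Sigma_\sigma=\{s\in[0,1]^d:\sum s_i=\sigma\}$. For probability vectors $\lambda$ and $n\ge16$, put
$$h_Q(\sigma,\lambda)=\max_{s\in\Sigma_\sigma}\sum_i\lambda_iQ_i(s_i),$$
$$G_n(Q)=\inf_{1/8\le\sigma\le1/4}\ \max_\lambda\{h_Q(\sigma+n^{-1/2},\lambda)-h_Q(\sigma,\lambda)\}.$$
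The function $h_Q$ is nondecreasing in $\sigma$, and $G_n$ is continuous on $\mathcal Q$.

For $0<\sigma\le1/2$, the point $x=(\sum\lambda_iv_i,\ h_Q(\sigma,\lambda))$ has depth at least $\sigma/d$. To see this, let $H$ be a closed halfspace with $P(H)<\sigma/d$. Let $m_i$ be the probability that $(v_i,Q_i(U))\in H$, so that $\sum m_i<\sigma$. There are two cases.

- Suppose $H$ is stable under decreasing the last coordinate. Choose $s\in\Sigma_\sigma$ with $s_i>m_i$ for all $i$. No point $(v_i,Q_i(s_i))$ is in $H$, and $x$ lies on or above a convex combination of them.
- Suppose $H$ is stable under increasing the last coordinate. No point $(v_i,Q_i(1/2))$ is in $H$, and $x$ lies on or below a convex combination of them.

In both cases $x\notin H$. In particular $\alpha^*\ge1/(2d)$.

Now let $\alpha=\sigma/d$ with $\sigma\in[1/8,1/4]$. Take $\lambda$ attaining the maximum in the definition of $G_n$, and take $s$ attaining $h_Q(\sigma+n^{-1/2},\lambda)$. The hyperplane through the points $(v_i,Q_i(s_i))$ has bounded slope and passes at least $G_n(Q)$ above $x$. The open halfspace below it has $P_\tau$-mass at most $(1-\tau)(\sigma+n^{-1/2})/d$. Thus $x\in D^\alpha$ and
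$$D(y;P_\tau)\le e^{-\tau/2}(\alpha+n^{-1/2})\qquad\text{for }\|y-x\|<cG_n(Q). \tag{A.12}$$
It remains to make $G_n(Q)/r_n$ unbounded.

(b) *Nondegenerate maxima.* Tuples of polynomials with positive derivatives on $[0,1]$ are dense in $\mathcal Q$: take Bernstein polynomials and add a small linear term. Fix such a tuple $Q$. Constants in (b) and (c) may depend on it.

For $s^*\in(0,1)^d$, let $\lambda(s^*)$ be the probability vector proportional to $(1/Q_i'(s_i^*))_i$. Its entries are bounded below. We claim that there are $c,\eta>0$ such that every $\Sigma_\sigma$, $1/8\le\sigma\le1/4$, contains a point $s^\sigma$ with the following property. Each $s^*$ within $\eta$ of $s^\sigma$ lies in $(0,1)^d$ and satisfies
$$\sum_i\lambda_i(s^*)\{Q_i(s_i)-Q_i(s_i^*)\}\le-c\|s-s^*\|^2\quad\text{for all }s\in\Sigma_{\sigma^*},\ \ \sigma^*=\sum_is_i^*. \tag{A.13}$$

Fix $\sigma$, and let $s^0$ maximize $\sum Q_i(s_i)^2$ over $\Sigma_\sigma$. This function is within $C(d)\delta_0$ of $d+\sum\sqrt{s_i}$. The latter has maximum $d+\sqrt{d\sigma}$, and is at most $d+\sqrt{(d-1)\sigma}$ on the relative boundary. For small $\delta_0$, therefore, $s^0$ is in the relative interior. The Lagrange condition makes $\lambda(s^0)$ proportional to $(Q_i(s_i^0))_i$. Maximality gives, for $s\in\Sigma_\sigma$,
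$$\sum_iQ_i(s_i^0)\{Q_i(s_i)-Q_i(s_i^0)\}\le-\frac12\sum_i\{Q_i(s_i)-Q_i(s_i^0)\}^2.$$
This is (A.13) at $s^*=s^0$, with some $c>0$.

The inequality persists, with $c/2$, for $s^*$ near $s^0$. Otherwise take violating pairs $(s^*,s)$ with $s^*\to s^0$ and $s$ convergent. If the limit of $s$ differs from $s^0$, the inequality at $s^0$ is contradicted directly. If the limit is $s^0$, note that the linear term on the left of (A.13) vanishes, by the choice of $\lambda(s^*)$. Taylor's formula then produces a unit vector $e$ with
$$\sum_i e_i=0,\qquad\frac12\sum_i\lambda_i(s^0)Q_i''(s_i^0)e_i^2\ge-c/2 .$$
This contradicts the inequality at $s^0$ along $s=s^0+te$ as $t\to0$.

Shifting the last coordinate of $s^0$ gives suitable points for all nearby $\sigma$. Compactness of $[1/8,1/4]$ now proves the claim.

(c) *A perturbation.* Fix $\delta>0$, small relative to $\eta$. For a large integer $L\ge2d$, put
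$$r=\delta L^{-2},\qquad\ell=\frac r{2d},\qquad\zeta=rL^{-(d-1)}\le\ell,$$
$$a_i=r(L+L^{-i})\quad(i<d),\qquad a_d=r.$$
Let $\Psi$ vanish outside $(-\zeta,\ell)$, equal 1 at 0, and be linear on $[-\zeta,0]$ and on $[0,\ell]$. With $\theta=\min_{i,t}Q_i'(t)/(2d)$, define
$$\tilde Q_i(t)=Q_i(t)+\theta r\sum_{k\in\mathbf Z}\Psi(t-ka_i).$$
We call the summands *teeth*. For each $i$ their supports are disjoint, and the choice of $\theta$ makes $\tilde Q_i$ nondecreasing. Also $\tilde Q\to Q$ as $L\to\infty$.

Given $\sigma\in[1/8,1/4]$, choose a multiple $\sigma^*$ of $\zeta$ in $[\sigma+d\zeta,\sigma+(d+1)\zeta]$. When each $k_i$, $i<d$, runs through $L$ consecutive integers, $\sum_{i<d}k_iL^{-i}$ takes every multiple of $L^{-(d-1)}$ modulo 1. We can therefore choose $s_i^*=k_ia_i$ for $i<d$, with $|s_i^*-s_i^\sigma|\le La_i\le2\delta$, such that
$$s_d^*=\sigma^*-\sum_{i<d}s_i^*$$
is a multiple of $r$. For small $\delta$, (A.13) holds at $s^*$. Every coordinate of $s^*$ is the tip of a tooth. Put $\lambda=\lambda(s^*)$.

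Let $s\in\Sigma_{\sigma^*-d\zeta}$. Increase its last coordinate by $d\zeta$ and apply (A.13) to get
$$\sum_i\lambda_iQ_i(s_i)\le\sum_i\lambda_iQ_i(s_i^*)-c\sum_{i<d}(s_i-s_i^*)^2.$$
The teeth add $\theta r$ to the weighted sum at $s^*$, and at most $\theta r$ at $s$. Moreover, one of the following holds.

- Some $s_i$ lies under no tooth. The teeth then add at most $(1-\lambda_i)\theta r$ at $s$.
- Some $s_i$ with $i<d$ lies under a tooth other than that of $s_i^*$. Then $(s_i-s_i^*)^2\ge(rL/2)^2=\delta r/4$.

Indeed, if both fail, then $-\zeta<s_i-s_i^*<\ell$ for all $i<d$, and so
$$-r+\ell\le-d\zeta-(d-1)\ell<s_d-s_d^*<-\zeta.$$
This puts $s_d$ between two teeth, which is the first alternative.

It follows that $h_{\tilde Q}(\sigma^*,\lambda)-h_{\tilde Q}(\sigma^*-d\zeta,\lambda)\ge cr$, with $c$ independent of $\sigma$ and $L$. For large $n$, take the least $L$ with $(d+1)\zeta\le n^{-1/2}$. Since $\zeta=\delta L^{-(d+1)}$, this gives $r\asymp n^{-1/(d+1)}$. By monotonicity of $h_{\tilde Q}$ in $\sigma$, we have found $Q^{(n)}\to Q$ in $\mathcal Q$ with
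$$G_n(Q^{(n)})\ge c(Q)\,n^{-1/(d+1)}\quad\text{for all large }n. \tag{A.14}$$

(d) *Conclusion.* By (A.14) and the assumption on $r_n$, the open sets
$$\bigcup_{n\ge m}\{Q\in\mathcal Q:G_n(Q)>mr_n\},\qquad m\ge16,$$
are dense. By Baire's theorem some $Q$ belongs to all of them. For this $Q$, $G_n(Q)/r_n\to\infty$ along a subsequence.

Fix $\alpha\in[1/(8d),1/(4d)]$. By (A.12) and Lemma A.1, almost surely $\rho(D_n^\alpha,D^\alpha)\ge cG_n(Q)$ for infinitely many $n$ in this subsequence. The same bound holds for the contours. Indeed, the closure of a bounded convex set is the convex hull of its boundary, and taking convex hulls does not increase $\rho$. □

## APPENDIX B: MOMENT BOUNDS FOR SAMPLE DEPTH FUNCTIONS

The following consequence of standard empirical process theory is included for completeness.

THEOREM B.1. *For the halfspace and simplicial depths and every $q\ge1$, we have $E(\sqrt n\,\bar\xi_n)^q\le C(d,q)$ for all $n$ and all $P$.*

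PROOF. We may assume $q\ge2$. For the halfspace depth let $m=1$, and let $\mathcal A$ be the Vapnik–Červonenkis (VC) class of closed halfspaces. For the simplicial depth let $m=d+1$, and let $\mathcal A$ consist of the sets
$$A_x=\{(x_1,\dots,x_m):x\in\operatorname{conv}\{x_1,\dots,x_m\}\},\qquad x\in\mathbf R^d .$$
This is also a VC class, since $N$ simplices are described by $O(N)$ affine inequalities and so produce $O(N^d)$ membership patterns. Both classes have Borel parametrizations, so the suprema below are measurable after completion.

For $n\ge m$, let $U_n(A)$ be the proportion of $m$-tuples of observations with distinct indices that fall in $A$. Put $S_n=\sup_{A\in\mathcal A}|U_n(A)-P^m(A)|$. For both depths, $\xi_n\le S_n+C/n$.

By Hoeffding's (1963) representation, $U_n$ is an average of empirical measures, each based on $\lfloor n/m\rfloor$ independent tuples. For $N$ independent observations, the uniform deviation over a VC class has $L^q$ norm at most $CN^{-1/2}$, where $C$ depends only on $q$ and the VC index [van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1]. Hence $\|S_n\|_q\le Cn^{-1/2}$.

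Finally, $(S_n)$ is a reversed submartingale for the exchangeable $\sigma$-fields. Doob's inequality gives $\|\sup_{j\ge n}S_j\|_q\le Cn^{-1/2}$. The cases $n<m$ are trivial, because $\xi_n\le1$. □

## REFERENCES

ARMAUT, E., DIEL, R. and LALOË, T. (2021). Estimation of the covariate conditional tail expectation: a depth-based level set approach. arXiv:2109.03017.

BERESNEVICH, V. and VELANI, S. (2006). A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures. *Ann. of Math.* **164** 971–992.

BRUNEL, V.-E. (2019). Concentration of the empirical level sets of Tukey's halfspace depth. *Probab. Theory Related Fields* **173** 1165–1196.

CHOUSIONIS, V., FÄSSLER, K. and ORPONEN, T. (2019). Intrinsic Lipschitz graphs and vertical β-numbers in the Heisenberg group. *Amer. J. Math.* **141** 1087–1147.

DUDLEY, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.

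DYCKERHOFF, R. (2016). Convergence of depths and depth-trimmed regions. arXiv:1611.08721.

HE, X. and WANG, G. (1997). Convergence of depth contours for multivariate datasets. *Ann. Statist.* **25** 495–504.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

ILIENKO, A., MOLCHANOV, I. and TURIN, R. (2023). Strong limit theorems for empirical halfspace depth trimmed regions. arXiv:2308.11393.

KIM, J. (2000). Rate of convergence of depth contours: with application to a multivariate metrically trimmed mean. *Statist. Probab. Lett.* **49** 393–400.

LAKETA, P. and NAGY, S. (2022). Halfspace depth for general measures: the ray basis theorem and its consequences. *Statist. Papers* **63** 849–883.

LIU, R. Y. (1990). On a notion of data depth based on random simplices. *Ann. Statist.* **18** 405–414.

LONGINETTI, M., MANSELLI, P. and VENTURI, A. (2015). On steepest descent curves for quasi convex families in $\mathbf R^n$. *Math. Nachr.* **288** 420–442.

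MATTILA, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge Univ. Press.

MOLCHANOV, I. and NAGY, S. (2026). Depth based on translates of a convex body: geometry, floating bodies, and empirical theory. arXiv:2610.26108.

TUKEY, J. W. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians* **2** 523–531.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

ZUO, Y. and SERFLING, R. (2000). Structural properties and convergence results for contours of sample statistical depth functions. *Ann. Statist.* **28** 483–499.
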